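\documentclass[12pt,a4paper]{article}
\usepackage{fullpage}
\usepackage[authoryear,round]{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\bE}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\lt}{\widetilde{l}}
\newcommand{\lb}{\overline{l}}

\title{A Bounded-Weight Proof of the Regret Bound for\\
Bandit-Based Task Assignment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We revisit the regret bound of Zhang, Ma and Sugiyama for bandit-based task assignment with $K$ workers. Existing proofs of such bounds accumulate one error term per step and then estimate the sum. In this paper, we show that nothing needs to be accumulated: at every step, the decrease of the learning rate pays for the variance of the loss estimate. As a result, the total weight of the workers, suitably centered, has expectation at most $K^2$ at all times. This is proved by an induction consisting of two displayed inequalities, and the regret bound follows on taking a logarithm. We keep the leading constant and drop one lower-order term. We also extend the bound to adaptively chosen contexts.
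\end{abstract}

\section{Introduction}
\label{sec:intro}

A requester who buys labels from a crowd has to decide whom to ask, usually without knowing who is reliable. In \emph{heterogeneous} crowdsourcing, the answer also depends on the type of the task, called its \emph{context}. \citet{zhang15} addressed this problem with \emph{bandit-based task assignment} (BBTA). The method first tests every worker on $N'$ tasks of each context. It then runs, for each context, a loss-based version of the Exp3 algorithm \citep{auer02} with a decreasing learning rate. For $K$ workers, $S$ contexts and budget $T$, their main theorem bounds the regret by
\begin{align}
\label{eq:original}
2\sqrt{(T-SKN')SK\ln K}+\frac{S{N'}^2}{4}\sqrt{\frac{\ln K}{K}}+SN'.
\end{align}

Their proof adapts the analysis of Exp3 by \citet{bubeck10}; see also \citet{bubeck12}. Shorter treatments of decreasing learning rates are known \citep{gyorfi07,chernovzhdanov10,derooij14}. When applied to $n$ steps of Exp3, all of them lead to the intermediate bound
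\begin{align}
\label{eq:standard}
\frac{\ln K}{\eta_n}+\frac{K}{2}\sum_{m=1}^{n}\eta_m .
\end{align}
They thus solve two separate problems: showing that lowering the learning rate $\eta_m$ does no harm, and adding up the variance terms $K\eta_m/2$.

In this paper, we let these two effects cancel. At the $n$-th appearance of a context, the variance multiplies the expected total weight by at most $K^{1/(2n)}$. Lowering the learning rate raises each weight to the power $\sqrt{1-1/n}$. The two exponents add up to at most one, so the inequality of arithmetic and geometric means (AM--GM) keeps the expected average weight at most $K$ forever. This single invariant gives \eqref{eq:original}. The proof does not pass through \eqref{eq:standard}, and it quotes no result on online learning. Its closest relatives are arguments of \citet{chernovzhdanov10} and \citet{freund08}.

Section~\ref{sec:method} recalls BBTA, and Section~\ref{sec:theory} derives the regret bound. Section~\ref{sec:exist} compares the argument with earlier ones, and Section~\ref{sec:conclusion} concludes. The induction is carried out in Appendix~\ref{app:lemma}.

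\section{Bandit-Based Task Assignment}
\label{sec:method}

In this section, we recall the parts of the method of \citet{zhang15} that enter the analysis.

\subsection{Problem Formulation}

Each task has an unknown binary label and a known context from a set $\cS$ of size $S$. Asking one of the $K$ workers for a label costs one unit of the budget $T$. We assume $K\geq2$, since the regret is zero for $K=1$.

\subsection{Pure Exploration Phase}

For each context $s$, all workers label the same $N'$ tasks. The initial loss $L^s_{j,0}$ counts the tasks among these on which worker $j$ disagrees with the majority. We only use the fact that
\begin{align*}
0\leq L^s_{j,0}\leq N'.
\end{align*}
This phase leaves a budget of $T_2=T-SKN'$.

\subsection{Adaptive Assignment Phase}

At each step $t=1,\ldots,T_2$, a task is picked and its context $s_t$ is observed. If this is the $n$-th appearance of the context $s=s_t$, BBTA draws a worker $j_t$ according to the probabilities
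\begin{align}
\label{eq:p}
p_{j,t}=\frac{\exp(-\eta_nL^s_{j,n-1})}{\sum_{j'=1}^K\exp(-\eta_nL^s_{j',n-1})},
\quad\text{where }\eta_n=\sqrt{\frac{\ln K}{nK}}.
\end{align}
It observes the loss $l_{j_t,t}$ and, for every $j$, sets
\begin{align*}
L^s_{j,n}=L^s_{j,n-1}+\lt_{j,t},
\quad\text{where }\lt_{j,t}=\frac{l_{j,t}}{p_{j,t}}\mathbf{1}_{j=j_t}.
\end{align*}
Here $l_{j,t}$ is the loss that worker $j$ would incur if asked at step $t$. In BBTA it indicates disagreement with a weighted vote. We allow any losses in $[0,1]$ that are determined before $j_t$ is drawn. They may be random and may depend on the past.

Let $\cF_t$ be the $\sigma$-field of everything that precedes the draw of $j_t$, including $s_t$ and $l_{1,t},\ldots,l_{K,t}$. Write $\bE_t$ for expectation given $\cF_t$, and put $\lb_t=\sum_jp_{j,t}l_{j,t}$. Since $j_t=j$ with conditional probability $p_{j,t}$, we have
\begin{align}
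\label{eq:moments}
\bE_t[l_{j_t,t}]=\lb_t,\qquad
\bE_t[\lt_{j,t}]=l_{j,t},\qquad
\bE_t[\lt_{j,t}^{\,2}]\leq\frac{1}{p_{j,t}}.
\end{align}

\section{Theoretical Analysis}
\label{sec:theory}

In this section, we bound the regret
\begin{align*}
\overline{R}_T=\max_{g:\cS\to\{1,\ldots,K\}}\bE\left[\sum_{t=1}^{T_2}\left(l_{j_t,t}-l_{g(s_t),t}\right)\right].
\end{align*}
Like \citet{zhang15}, we first regard the sequence of contexts as externally given, so that the number $T_2^s$ of appearances of each context $s$ is fixed. Theorem~\ref{thm:adaptive} removes this assumption.

Define the \emph{estimated regret} against worker $j$ in context $s$ by
\begin{align*}
D^s_{j,0}=-L^s_{j,0},\qquad D^s_{j,n}=D^s_{j,n-1}+\lb_t-\lt_{j,t},
\end{align*}
where step $t$ is the $n$-th appearance of $s$. For $n\geq1$, define the \emph{total weight}
\begin{align*}
W^s_n=\sum_{j=1}^K\exp\left(\eta_nD^s_{j,n}\right).
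\end{align*}
These variables are integrable, because $\lt_{j,t}\geq0$ has mean at most one and $D^s_{j,n}\leq n$. The following theorem gives \eqref{eq:original} without its middle term.

\begin{theorem}
\label{thm}
BBTA satisfies
\begin{align*}
\overline{R}_T\leq2\sqrt{(T-SKN')SK\ln K}+SN'.
\end{align*}
\end{theorem}

\begin{proof}
For $1\leq n\leq T_2^s$, Jensen's inequality and Lemma~\ref{lm} below give
\begin{align*}
\exp\left(\eta_n\bE[D^s_{j,n}]\right)\leq\bE[W^s_n]\leq K^2 .
\end{align*}
Taking logarithms, we get $\bE[D^s_{j,n}]\leq2\sqrt{nK\ln K}$, which is also true for $n=0$. For every $g$, it follows from \eqref{eq:moments} that
\begin{align}
\label{eq:finish}
\bE\left[\sum_{t=1}^{T_2}\left(l_{j_t,t}-l_{g(s_t),t}\right)\right]
=\sum_{s\in\cS}\bE\left[D^s_{g(s),T_2^s}+L^s_{g(s),0}\right]
\leq\sum_{s\in\cS}2\sqrt{T_2^sK\ln K}+SN'.
\end{align}
Finally, $\sum_s\sqrt{T_2^s}\leq\sqrt{ST_2}$ by the Cauchy--Schwarz inequality.
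\end{proof}

The invariant used above concerns one context at a time.

\begin{lemma}
\label{lm}
For every context $s$ and every $1\leq n\leq T_2^s$,
\begin{align*}
\bE[W^s_n]\leq K^2.
\end{align*}
\end{lemma}

We prove it in Appendix~\ref{app:lemma}, directly from \eqref{eq:p} and \eqref{eq:moments}.

\begin{remark}
The leading constant $2$ in Theorem~\ref{thm} is the exponent in $K^2$. One factor $K$ counts the workers. The other is the level of the average weight at which the variance and the decrease of the learning rate balance.
\end{remark}

\begin{remark}
BBTA actually picks the task whose current vote is least confident, so its contexts depend on earlier answers. The original analysis sets this dependence aside. Our induction step is conditional on the past, and it covers this case as well.
\end{remark}

\begin{theorem}
\label{thm:adaptive}
The bound of Theorem~\ref{thm} remains valid when each context $s_t$ depends arbitrarily on the history before step $t$.
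\end{theorem}

As in the definition of $\overline{R}_T$, the map $g$ is evaluated here on the contexts and losses that actually occur. The few additional lines needed are in Appendix~\ref{app:adaptive}.

\section{Review of Existing Regret Analyses}
\label{sec:exist}

In this section, we describe the earlier arguments, what we take from them, and what we avoid.

\subsection{Logarithmic Potentials}

\citet{zhang15} use the potential $\Phi_n(\eta)=\eta^{-1}\ln\bigl(K^{-1}\sum_je^{-\eta L_{j,n}}\bigr)$, as does the five-step proof of \citet[Theorem~3.1]{bubeck12}. The loss of each step is split into a logarithmic moment generating function and a difference of potentials. The former is bounded by a variance term. The differences are summed by parts, and the terms caused by changing $\eta$ are discarded by a separate lemma stating that $\Phi_n$ is monotone. It then remains to estimate two boundary terms and the sum of the learning rates.

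This argument can be compressed. \citet{kocak14}, following \citet{gyorfi07}, telescope a one-step inequality for the same potential. \citet{derooij14}, following \citet{kalnishkan05}, use the monotonicity of the cumulative mix loss. One can also invoke the general theory of follow-the-regularized-leader \citep[Chapter~28]{lattimore20}. Each route establishes a full-information inequality, which is then applied to the estimated losses and averaged to reach \eqref{eq:standard}.

\subsection{Inductions on the Weights}

The nearest earlier proof is the full-information argument of \citet{chernovzhdanov10}, presented separately by \citet{chernov10}. They subtract the accumulated error terms from the regret inside each exponent, and show by induction that these corrected weights have average at most one. From them we take the idea of viewing a change of learning rate as raising the weights to the power $\eta_n/\eta_{n-1}$. At level one this operation preserves the bound but gains nothing, so the error terms are carried along and summed at the end.

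\citet{freund08} keep an average potential below a constant by induction. They do so for a different algorithm, NormalHedge, with full information and explicitly discounted regret. In our proof, the decreasing learning rate plays the part of their discount. Recursions like \eqref{eq:drift} below are also classical for exponential moments in drift analysis \citep{hajek82}. For bandits with a fixed horizon, \citet{luo14} bound an expected potential and finish with Jensen's inequality, as we do.

\subsection{Discussion}

The moments \eqref{eq:moments}, the quadratic bound on $e^{-x}$, and the summation over contexts \citep[Section~4.1]{bubeck12} are standard. Our contribution is the invariant $\bE[W^s_n]\leq K^2$ for the \emph{uncorrected} weights, which to our knowledge has not been used for Exp3 before.

With this invariant, one application of AM--GM to two numbers does the work of three steps of the earlier proofs. These are the comparison of potentials at different learning rates, the accumulation of error terms (by telescoping or inside the weights), and the estimate of $\sum_m\eta_m$. No full-information regret bound is needed, and the pure exploration phase enters the induction only through $D^s_{j,0}\leq0$.

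The saving comes from using the schedule $\eta_n\propto n^{-1/2}$, which is part of the theorem, inside the induction. The earlier proofs give \eqref{eq:standard} for every nonincreasing schedule, and ours does not. We also note that dropping the middle term of \eqref{eq:original} does not require our method. That term is the original estimate of $\Phi_0(\eta_1)$, summed over contexts, and $\Phi_0(\eta_1)$ is in fact nonpositive.

\section{Conclusions and Future Work}
\label{sec:conclusion}

We derived the regret bound of BBTA from the fact that the expected total weight in each context never exceeds $K^2$. The case $S=1$, $N'=0$ is a short proof of the classical bound $2\sqrt{TK\ln K}$ for Exp3 with unknown horizon. It would be interesting to find equally simple invariants for learning rates that are tuned to the observed losses.

\appendix
\section*{Appendix}

\section{Proof of Lemma~\ref{lm}}
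\label{app:lemma}

Fix a context and drop the superscript $s$. Let step $t$ be its $n$-th appearance, and put $V=\sum_j\exp(\eta_nD_{j,n-1})$. Since $D_{j,n-1}+L_{j,n-1}$ does not depend on $j$, \eqref{eq:p} says that $\exp(\eta_nD_{j,n-1})=Vp_{j,t}$. Therefore
\begin{align}
\label{eq:growth}
\bE_t[W_n]
&=Ve^{\eta_n\lb_t}\sum_{j=1}^Kp_{j,t}\,\bE_t\left[e^{-\eta_n\lt_{j,t}}\right]\notag\\
&\leq Ve^{\eta_n\lb_t}\left(1-\eta_n\lb_t+\frac{K\eta_n^2}{2}\right)
\leq Ve^{K\eta_n^2/2}=K^{1/(2n)}V,
\end{align}
where the first inequality uses $e^{-x}\leq1-x+x^2/2$ for $x\geq0$ together with \eqref{eq:moments}, and the second uses $1+x\leq e^x$.

For $n=1$, we have $V\leq K$ because $D_{j,0}\leq0$, and so $\bE_t[W_1]\leq K^2$. For $n\geq2$, let $r=\eta_n/\eta_{n-1}=\sqrt{1-1/n}$. Then $1/(2n)\leq1-r$, so \eqref{eq:growth} and the AM--GM inequality $a^{1-r}b^r\leq(1-r)a+rb$ give
\begin{align}
\label{eq:drift}
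\bE_t[W_n]\leq\sum_{j=1}^KK^{1-r}\left(e^{\eta_{n-1}D_{j,n-1}}\right)^r\leq(1-r)K^2+rW_{n-1}.
\end{align}
Taking expectations, we obtain $\bE[W_n]\leq K^2$ by induction on $n$.\qed

\section{Proof of Theorem~\ref{thm:adaptive}}
\label{app:adaptive}

Fix a context $s$, and let $n(t)$ be its number of appearances in the first $t$ steps. Put $X_0=0$ and $X_n=\sqrt{n}\,(W^s_n/K^2-1)$ for $n\geq1$. The event that step $t$ is the $n$-th appearance of $s$ belongs to $\cF_t$. On this event, Appendix~\ref{app:lemma} therefore still gives $\bE_t[W^s_1]\leq K^2$ if $n=1$, and \eqref{eq:drift} if $n\geq2$. Since $r\sqrt{n}=\sqrt{n-1}$, both say that
\begin{align*}
\bE_t[X_{n(t)}]\leq X_{n(t-1)}.
\end{align*}
This holds trivially when $s_t\neq s$. Hence $\bE[X_{T_2^s}]\leq0$, where $T_2^s=n(T_2)$ is now random.

For $n\geq1$ and every $j$, the inequality $e^x-1\geq x$ yields
\begin{align*}
X_n\geq\sqrt{n}\left(\eta_nD^s_{j,n}-2\ln K\right)=\eta_1\left(D^s_{j,n}-2\sqrt{nK\ln K}\right).
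\end{align*}
The last expression is at most $X_n$ for $n=0$ as well. Thus
\begin{align*}
\bE\left[D^s_{j,T_2^s}\right]\leq\bE\left[2\sqrt{T_2^sK\ln K}\right].
\end{align*}
The equality in \eqref{eq:finish} remains true because $s_t$ is $\cF_t$-measurable, so \eqref{eq:finish} holds with an expectation on its right-hand side. Since $\sum_s\sqrt{T_2^s}\leq\sqrt{ST_2}$ on every sample path, the bound follows.\qed

\end{document}
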